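# Under binomial partitioning, lineage trees determine a minimal hidden reaction network up to a linear change of species

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-lapse microscopy follows a few quantities per cell, such as the growth rate and an enzyme level, while the network that drives them stays hidden. We ask how much of that network is fixed by the exact statistics of the recordings on a lineage tree. We allow any stoichiometry, feedback, and time-independent nonlinear propensities subject to growth bounds. All species are partitioned binomially, and the division rate depends only on the recorded past.

For a network satisfying two rank conditions, we prove that no network with fewer species reproduces the recordings. A network with equally many does so if and only if it is obtained by a linear change of species. The conditions hold for almost all rate constants when every species has basal production, first-order decay and a path to a readout, even if there is only one readout. For such generic networks, the data also count the noise sources shared by two processes.

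When the copy number of a source is recorded, passive data determine all knockdown experiments on it, with no rank condition. If the division rule does not use that copy number, the transfer entropy across divisions vanishes exactly when no knockdown along a lineage affects the target.

## Introduction

Which of two fluctuating cellular processes drives the other, and how much of their covariation comes from unmeasured sources? Time-lagged correlations answer this question within a postulated model [1]. Kiviet et al. [2] applied them to enzyme expression and growth in *E. coli*, assuming three hidden noise sources, one of them shared.

Lahiri et al. [3] re-examined these data with the transfer entropy [4], in order to dispense with a model and to constrain the noise sources. The theory for correlated noises was developed further in Ref. [5]. A hidden common driver can, however, generate transfer entropy by itself. The test of Joly-Smith et al. [6] avoids this problem, but it requires an engineered reporter, and a negative result does not exclude an interaction.

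Behind these studies lies a more basic question: which mechanisms are compatible with the recordings at all? When every species is observed, the answer is known for mass-action master equations [7] and their Langevin approximations [8]. With hidden species, the results known to us concern either the parameters of a given model, as in Ref. [9], or general hidden Markov chains [10,11]. For the latter, the ambiguity is a similarity transformation on the whole state space, which need not respect molecules. For example, permuting finitely many states of a network together with their readout values leaves the recordings unchanged, as long as the cell does not divide.

The analysis of Ref. [3] cut the pedigree into separate cell cycles. We show that, under the assumptions stated below, the discarded divisions reduce the ambiguity for a minimal network of $d$ species to a single $d\times d$ matrix. The competing network may have any reactions and any readout functions. Partition noise has been used to calibrate a visible protein [12], and kin correlations to infer state transitions and hidden cell-cycle factors [13,14]. We know of no earlier classification of the hidden nonlinear networks that fit a lineage tree.

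Several ingredients are borrowed. The form of the main theorem follows Kalman's realization theory [15], and the genericity argument adapts structural controllability [16]. We use the Poisson representation [17] and the Doi–Peliti Hamiltonian [18]. Linear equivalences between reaction systems appear in Refs. [19,20], and the idea that copying a hidden state gives access to products of predictions appears in Ref. [21].

We first define the models and examine a simple case. We then state the classification, show that it applies generically, and derive two criteria for directional influence. Proofs are collected in Methods.

### Reaction networks on a lineage tree

A *network* $\mathcal N$ has a state $n\in\mathbb N^d$, with $|n|=\sum_i n_i$. It has finitely many jumps $\nu\in\mathbb Z^d$, whose propensities $w_\nu(n)\ge0$ vanish when $n+\nu\notin\mathbb N^d$. Its generator is

$$Lf(n)=\sum_\nu w_\nu(n)\,[f(n+\nu)-f(n)].$$

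The network also specifies real *readouts* $y_1(n),\dots,y_q(n)$ and the law $\pi$ of the founder cell. Only the readouts, as right-continuous paths, and the division times are recorded. We assume the following throughout.

**(A1) Growth.** Propensities and readouts grow at most polynomially. Jumps that increase $|n|$ have propensities at most $C(1+|n|)$. The law $\pi$ has some finite exponential moment.

**(A2) Partition.** At division, each molecule goes independently to either daughter with probability $1/2$. The daughters then evolve independently.

**(A3) Timing.** The division rate of a cell is a function of its age and of the earlier record of that cell and its ancestors. It is locally integrable in age, has infinite total integral, and is positive at all ages above some $a_0\ge0$. If $a_0>0$, we require all propensities to be at most $C(1+|n|)$.

Thus (A3) allows stochastic size control when size is computed from a recorded growth rate. The division rule relates recorded quantities, so we take it to be the same for any two networks being compared. The *tree law* is the joint law of the records of all cells in the colony.

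### Poisson transform and linear changes of species

For a function $f$ of at most exponential growth, define

$$\hat f(\alpha)=e^{-\sum_i\alpha_i}\sum_n f(n)\frac{\alpha^n}{n!}.$$

The falling factorial $(n)_m=\prod_i n_i(n_i-1)\cdots(n_i-m_i+1)$ has transform $\alpha^m$. Let $\mathcal H_k$ be the span of the $(n)_m$ with $|m|=k$. Newton's expansion gives $f=\sum_k\Pi_kf$, with $\Pi_kf\in\mathcal H_k$. The sum is finite at each $n$.

Let $A$ be a real $d\times d'$ matrix. Starting from $n'\in\mathbb N^{d'}$, replace each molecule of species $j$ independently by one of species $i$ with weight $A_{ij}$, or by nothing with weight $1-\sum_iA_{ij}$. The weights may be negative. Write $\Gamma_Af(n')$ for the resulting weighted average of $f$. Then

$$\Gamma_A(1+\xi)^n=(1+A^{T}\xi)^{n'},\qquad \widehat{\Gamma_Af}(\alpha)=\hat f(A\alpha).\tag{1}$$

We call $\mathcal N'$ an *$A$-transform* of $\mathcal N$ if, for every polynomial $f$,

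$$L'\Gamma_Af=\Gamma_ALf,\qquad y_j'\,\Gamma_Af=\Gamma_A(y_jf),\qquad \pi'(\Gamma_Af)=\pi(f).\tag{2}$$

The first two identities then hold for all functions, since at each $n'$ they involve finitely many values of $f$. For invertible $A$, we speak of a *linear change of species*.

In terms of the Hamiltonian $H(\alpha,\xi)=e^{-\alpha\cdot\xi}\,\widehat{L(1+\xi)^n}(\alpha)$, the first identity reads

$$H'(\alpha,A^T\xi)=H(A\alpha,\xi).\tag{3}$$

A mass-action reaction $m\to m'$ with rate constant $\kappa$ contributes $\kappa\alpha^m[(1+\xi)^{m'}-(1+\xi)^m]$ to $H$.

## Results

### A test case: two-stage gene expression

Consider a hidden messenger $M$ and a recorded protein $X$, with an empty founder cell:

$$\varnothing\xrightarrow{c}M,\qquad M\xrightarrow{k}M+X,\qquad M\xrightarrow{\gamma}\varnothing.$$

Basal production and decay of $X$ may be added. For $k/(k+\gamma)\le\sigma\le1$, put $k'=k(1-\sigma)/\sigma$. Eq. (3) with $A=\mathrm{diag}(1/\sigma,1)$ gives the network

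$$\varnothing\xrightarrow{\sigma c}M,\qquad M\xrightarrow{k}M+X,\qquad M\xrightarrow{k'}X,\qquad M\xrightarrow{\gamma-k'}\varnothing.$$

By Theorem 1(a) below, all these networks have the same tree law. The first is bipartite, since no reaction changes both species, whereas those with $\sigma<1$ are not. Some ambiguity therefore survives even in this basic model. We now show that, between minimal networks, the ambiguity is always linear.

### Classification of the networks that fit a lineage tree

A *word* from $\mathcal H_{k_0}$ to $\mathcal H_{k_r}$ is a product

$$\Pi_{k_r}O_r\Pi_{k_{r-1}}\cdots O_1\Pi_{k_0},$$

where each $O_i$ is $L$ or multiplication by a readout. It is a finite matrix, computed from finitely many values of the propensities and readouts. We use two rank conditions.

- The network is *observable* if the images of the constant $1$ under words from $\mathcal H_0$ to $\mathcal H_1$ span $\mathcal H_1$.
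- It is *reachable* if, for every $k\ge1$, no nonzero element of $\mathcal H_k$ is annihilated by all words from $\mathcal H_k$ to $\mathcal H_0$.

A network with both properties is *minimal*. Neither property involves the founder or the division rule.

**Theorem 1.** *Let $\mathcal N$ and $\mathcal N'$ satisfy (A1)–(A3), with $d$ and $d'$ species.*

*(a) If $\mathcal N'$ is an $A$-transform of $\mathcal N$, the two networks have the same tree law.*

*Conversely, suppose that they have the same tree law and that $\mathcal N$ is minimal.*

*(b) Then $d'\ge d$. Moreover, there is a matrix $A$ of rank $d$ such that $\mathbb E[n\mid R]=A\,\mathbb E'[n'\mid R]$ for every cell and age, where $R$ is the recorded past of that cell and its ancestors.*

*(c) If $d'=d$, or if $\mathcal N'$ is reachable, then $\mathcal N'$ is an $A$-transform of $\mathcal N$ for exactly one matrix $A$. This matrix has rank $d$.*

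The smallest networks that explain the data are therefore exactly those obtained from $\mathcal N$ by a linear change of species. By Eq. (3), their rate equations $\dot\alpha=\partial_\xi H(\alpha,0)$ are linearly conjugate. The same matrix transforms the noise at every order.

### Generic open networks are minimal

Fix the readouts and a finite list of reactions with jumps $\nu_r$ and propensities $\kappa_r\varphi_r(n)$. The functions $\varphi_r$ are arbitrary within the growth bounds. For each species $i$, add basal production at rate $c_i$ and decay with propensity $\gamma_in_i$. We call this an *open family*, with positive parameters $(\kappa,c,\gamma)$.

For $j\ne i$, draw an arrow $j\to i$ if some reaction $r$ changes $n_i$ and $\varphi_r$ depends on $n_j$. Draw an arrow from $j$ to a readout if that readout depends on $n_j$.

**Theorem 2.** *If every species of an open family has a directed path to a readout, the network is minimal for Lebesgue-almost all $(\kappa,c,\gamma)$.*

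The readout may be the growth rate alone, or even a single binary signal.

### Directional influence and shared noise sources

Let $X$ and $Y$ be two nonconstant readouts. By Lemma 2 below, their tree law determines the tree law that each would have if cells divided at unit rate. Let $d_X$ be the least number of species in a network reproducing that law for $X$. Define $d_Y$ and $d_{XY}$ in the same way. These integers depend only on the recorded statistics.

**Corollary.** *In any open family, the following hold for almost all rate constants.*

1. *The number of species with a path to $X$ is $d_X$.*
2. *The number with a path to both readouts is $d_X+d_Y-d_{XY}$.*
3. *If $X$ is a function of one species, that species has a path to $Y$ if and only if $d_{XY}=d_Y$.*

The function in the last statement need not be known, so the signal need not be calibrated.

As an illustration, consider a molecular version of the model in Refs. [2,3]. An enzyme $E$ is translated from a messenger $M$. A common factor $G$ affects both transcription and the growth rate $Y$, and a fourth species affects growth only. Let $X$ be the fluorescence of $E$. Generically,

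$$(d_X,d_Y,d_{XY})=\begin{cases}(3,4,4)&\text{if growth depends on }E,\\(3,2,4)&\text{if it does not.}\end{cases}$$

In the second case, the data reveal exactly one shared source and no influence of the enzyme on growth.

### Transfer entropy across a division

Suppose now that one readout is the copy number $x=n_1$, and write $y$ for the others. In this setting, influence can be determined without genericity or any bound on the number of species.

A *knockdown protocol* is a finite list of operations, each assigned to a cell of the pedigree and an age. If the cell reaches that age, $x$ is replaced by a value at most $x$, and the other species are left alone. The new value may be any measurable function of the record of that cell and its ancestors so far.

Follow one lineage, choosing a daughter at random at each division. Let $R_g^-$ be its record up to the $g$-th division, including the time of that division and the mother's final copy number $x_g^-$. Let $x_g^+$ be the daughter's copy number at birth. Let $Y_g^+$ consist of the values of $y$ from that birth onward and the later division times. Define the conditional mutual information

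$$D_g=I\big(x_g^+:Y_g^+\mid R_g^-\big).\tag{4}$$

This is a transfer entropy in which the only new information about the source is its partition noise. That noise plays the role of allele segregation in Mendelian randomization [22]. The quantity $D_g$ is bounded by the mean entropy of the binomial split. Unlike the rates in Ref. [3], it involves no division by a sampling time.

**Theorem 3.** *Assume (A1)–(A3), and let $x$ be a recorded copy number in each network considered.*

*(a) Two networks with the same tree law have the same tree law under every knockdown protocol.*

*(b) Suppose that the division rule does not involve $x$. Then $D_g=0$ for all $g$ if and only if no knockdown protocol on the lineage changes the joint law of $y$ and the division times along it.*

A hidden common driver thus cannot make $D_g$ positive. Conversely, no cancellation can hide from all the $D_g$ an effect that such a knockdown would reveal.

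## Discussion and conclusion

Model-free measures of influence are usually adopted because the mechanism is too poorly known to be modeled. Under (A1)–(A3), the lineage statistics of a generic open network nevertheless determine its size upstream of the readouts. Among networks of that size, they also determine the full master equation up to a linear change of species. The reason is that binomial partition turns a pair of sisters into a product of Poisson transforms. Any equivalence between minimal networks must preserve this product and the degree, and so it is fixed by its action on single molecules.

These results concern exact laws of noise-free recordings, and we give no bound on the amount of data required. The proofs use short successive cell cycles, or analytic continuation when such cycles are forbidden. Reconstruction may therefore be badly conditioned, particularly for abundant species.

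The assumptions also exclude promoter states copied to both daughters, a fluctuating environment shared between cells, explicitly age-dependent propensities, and division driven by unrecorded variables. We do not claim that the arrows among hidden species are preserved by a linear change. Extending the classification to those models, and finding stable estimators of $d_X$ and $D_g$, are the natural next steps.

## Methods

The proofs are arranged as follows:

- Basic estimates and identities
- Comparison of two networks
- Proof of the classification
- Minimality of generic open networks
- Knockdowns and transfer entropy

### Basic estimates and identities

Let $\mathcal P$ be the space of functions of polynomial growth. Let $\mathcal E$ be the space of signed measures $\rho$ with $\sum_n|\rho(n)|e^{\epsilon|n|}<\infty$ for some $\epsilon>0$.

Let the integer $s\ge1$ bound the $\ell^1$ norms of the jumps. By (A1), $1+|n_t|$ can be coupled below a branching process $Z_t$ that starts with $1+|n_0|$ individuals, each producing $s$ more at a constant rate $C$. For one ancestor,

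$$\mathbb E\,z^{Z_t}=ze^{-Ct}\big[1-(1-e^{-Cst})z^s\big]^{-1/s}.\tag{5}$$

This is finite for fixed $t$ when $z$ is close to $1$, and for fixed $z$ when $t$ is small.

It follows that the chain does not explode. Its semigroup $P_t$ preserves $\mathcal P$, and its adjoint preserves $\mathcal E$, with bounds locally uniform in $t$. The Kolmogorov equations hold on $\mathcal P$. In particular, $(P_tf-f)/t\to Lf$ pointwise under a common polynomial bound.

Division is described by

$$B(f,g)(n)=2^{-|n|}\sum_{m\le n}\binom nm f(m)\,g(n-m).$$

Splitting independent Poisson counts gives independent Poisson counts, so

$$\widehat{B(f,g)}(\alpha)=\hat f(\alpha/2)\,\hat g(\alpha/2).\tag{6}$$

Let $K_p=\Gamma_{pI}$ be the operator that keeps each molecule with probability $p$. We have $K_{1/2}f=B(f,1)$, $K_pK_{p'}=K_{pp'}$ and $K_pf=\sum_kp^k\Pi_kf$.

**Lemma 1.** *Let $\rho\in\mathcal E$ and $f\in\mathcal P$.*

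*(i) The function $p\mapsto\rho(K_pf)$ is holomorphic near $[0,1]$, and its Taylor coefficients at $0$ are $\rho(\Pi_kf)$. Holomorphy also holds if only some species are thinned.*

*(ii) If all propensities grow at most linearly, $t\mapsto\rho(P_tf)$ is real analytic on $[0,\infty)$.*

*Proof.* Let $|f(n)|\le C(1+|n|)^b$, with $b$ an integer. For full or partial thinning,

$$|K_pf(n)|\le C(1+|n|)^b\,(|p|+|1-p|)^{|n|}.$$

The series defining $\rho(K_pf)$ thus converges locally uniformly on the ellipse $|p|+|1-p|<e^\epsilon$. This proves (i).

For (ii), induction gives the first inequality below. The second follows from $u^j\le j!\,\epsilon^{-j}e^{\epsilon u}$, for any $\epsilon>0$:

$$|L^kf(n)|\le C_1^{k+1}(1+|n|+ks)^{k+b}\le C_\epsilon^{k+1}\,k!\,e^{\epsilon|n|}.$$

By Eq. (5), the $k$-th derivative $\rho(P_tL^kf)$ is bounded by $C_2^{k+1}k!$ on each compact time interval. ∎

### Comparison of two networks

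An *expression* is a formula built from the constant $1$ by finitely many of the following operations:

- applying some $P_t$ with $t\ge0$;
- multiplying by a readout, or by the indicator that a readout takes a given value;
- combining two expressions with $B$.

Evaluating it in the two networks gives functions $F$ and $F'$ of polynomial growth. The number $\pi(F)$ is the mean of a product of observations on a finite tree with imposed division times.

**Lemma 2.** *The tree laws agree if and only if $\pi(F)=\pi'(F')$ for every expression.*

*Proof.* Consider finitely many generations. Let $a=(a_v)$ list the ages at which their cells divide, and let $Q_a$ be the law of the readout paths $\omega$ when this schedule is imposed. If $\lambda_v$ is the division rate of cell $v$, the actual record has law

$$\Lambda(a,\omega)\,Q_a(d\omega)\,da,\qquad \Lambda=\prod_v\lambda_v(a_v)\exp\Big(-\int_0^{a_v}\lambda_v\Big).\tag{7}$$

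The weight $\Lambda$ is common to both networks. Expressions give all finite-dimensional distributions of every $Q_a$, which proves sufficiency.

Conversely, $\Lambda>0$ whenever all $a_v>a_0$. Equal tree laws thus give $Q_a=Q'_a$ for almost every such schedule. Take an expression and insert an extra factor $P_{t_v}$ just before each division. The two means agree for almost all $(t_v)$ with every $t_v>a_0$. By dominated convergence they are continuous in $(t_v)$, so they agree whenever every $t_v\ge a_0$. If $a_0>0$, Lemma 1(ii) extends the equality to $t_v\ge0$, one variable at a time. Now set every $t_v=0$. ∎

Assume that the tree laws agree. Let $\mathcal A$ be the set of pairs $(\rho,\rho')\in\mathcal E\times\mathcal E'$ such that $\rho(F)=\rho'(F')$ for all expressions. It contains $(\pi,\pi')$. For functions of polynomial growth, write

$$f\approx f'\quad\text{if}\quad\rho(f)=\rho'(f')\ \text{ for all }(\rho,\rho')\in\mathcal A.$$

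Related pairs form a vector space containing every $(F,F')$. Two related constants are equal.

**Lemma 3.** *The relation $\approx$ is preserved by $P_t$, $L$, each $\Pi_k$, and multiplication by readouts or their indicators. If $f\approx f'$ and $g\approx g'$, then $B(f,g)\approx B(f',g')$.*

*Proof.* The operators $P_t$, the multiplications, and $B(\cdot,F)$ for an expression $F$ all send expressions to expressions. Their adjoints preserve $\mathcal E$, and hence preserve $\mathcal A$. They therefore preserve $\approx$. Differentiating $P_t$ at zero gives the claim for $L$.

Let $g\approx g'$. Since $B$ is symmetric, we have just shown that $B(F,g)\approx B(F',g')$ for every expression. The adjoints of $B(\cdot,g)$ and $B(\cdot,g')$ thus also map $\mathcal A$ into itself. This proves the claim for $B$.

Finally, let $f\approx f'$ and $(\rho,\rho')\in\mathcal A$. Iterating $B(\cdot,1)$ shows that $\rho(K_pf)-\rho'(K_pf')$ vanishes at every $p=2^{-j}$. By Lemma 1(i), it vanishes identically. Its Taylor coefficients give $\Pi_kf\approx\Pi_kf'$. ∎

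### Proof of the classification

#### Theorem 1(b)

By Lemma 3, words preserve $\approx$. Since $\mathcal N$ is observable, each $n_i$ is a linear combination of words applied to $1$. The same combination in $\mathcal N'$ belongs to $\mathcal H'_1$. This defines a matrix $A$ with

$$n_i\approx\sum_jA_{ij}n'_j=\Gamma_An_i.$$

By Eqs. (1) and (6),

$$B(\Gamma_Af,\Gamma_Ag)=\Gamma_AB(f,g),\qquad B\big((n)_m,n_i\big)=2^{-|m|-1}(n)_{m+e_i}.$$

Induction on $|m|$ now gives

$$f\approx\Gamma_Af\quad\text{for every polynomial }f.\tag{8}$$

Suppose that $u\in\mathcal H_k$ and $u\approx0$. For each word $W$ from $\mathcal H_k$ to $\mathcal H_0$, the constant $Wu$ is related to $0$, so it equals $0$. Reachability yields

$$u\in\mathcal H_k,\quad u\approx0\quad\Longrightarrow\quad u=0.\tag{9}$$

If $A^T\xi=0$, Eq. (8) gives $\xi\cdot n\approx0$, and hence $\xi=0$. Thus $A$ has rank $d$, and $d'\ge d$.

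Apply to $n_i\approx(An')_i$ the operators describing any finite set of earlier observations along a lineage, and integrate against $(\pi,\pi')$. This proves the identity of conditional means under every imposed schedule. The division and survival weights are functions of the recorded past, so they do not alter these conditional means.

#### Theorem 1(c)

Let $f\approx f'$, and put $u'=\Pi_kf'-\Gamma_A\Pi_kf$. Lemma 3 and Eq. (8) give $0\approx u'$.

If $\mathcal N'$ is reachable, the argument for Eq. (9) shows that $u'=0$. If instead $d'=d$, then $A$ is invertible, so $u'=\Gamma_Au$ for some $u\in\mathcal H_k$. Subtracting $0\approx u'$ from $u\approx u'$ gives $u\approx0$. Again $u'=0$.

In both cases, $f\approx f'$ implies $f'=\Gamma_Af$. For a polynomial $f$, apply this implication to

$$Lf\approx L'\Gamma_Af,\qquad y_jf\approx y'_j\Gamma_Af.$$

This gives the first two identities in Eq. (2). The third follows from Eq. (8).

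For uniqueness, any matrix satisfying Eq. (2) obeys $\Gamma_AW1=W'1$ for all words. By observability, this determines $\Gamma_A$ on $\mathcal H_1$, and therefore determines $A$.

#### Theorem 1(a)

Assume Eq. (2), and write $\Gamma=\Gamma_A$. We show by induction that $F'=\Gamma F$ for every expression.

The step for $B$ follows from Eqs. (1) and (6). Next, Eq. (2) gives $\Gamma(h(y_j)f)=h(y'_j)\Gamma f$ for every polynomial $h$. At a fixed $n'$, only finitely many readout values occur in this identity. Interpolation therefore extends it to indicators.

For the semigroup, note that the weights defining $\Gamma f(n')$ are supported on $|n|\le|n'|$. Their total variation is at most $\theta^{|n'|}$, for a constant $\theta\ge1$ depending on $A$. Let $f\in\mathcal P$. Since $L'\Gamma=\Gamma L$, the process

$$(\Gamma P_{t-\tau}f)(n'_\tau),\qquad 0\le\tau\le t,$$

is a local martingale. It is bounded by a constant times $(2\theta)^{Z'_t}$. By Eq. (5), this bound is integrable for $t\le t_0$, where $t_0>0$ depends on neither $f$ nor the starting state. Hence $\Gamma P_tf=P'_t\Gamma f$ for $t\le t_0$. When $f$ and $\Gamma f$ both have polynomial growth, iteration gives the same identity for all $t$. This completes the induction.

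Finally, $\pi(K_pF)-\pi'(K_pF')$ has Taylor coefficients $\pi(\Pi_kF)-\pi'(\Gamma\Pi_kF)=0$. By Lemma 1(i), it vanishes at $p=1$. Lemma 2 completes the proof. ∎

### Minimality of generic open networks

The entries of every word are polynomials in $(\kappa,c,\gamma)$. Observability, and reachability in any one degree, each hold as soon as a suitable finite minor is nonzero. It is thus enough to verify each condition at one real parameter value, which need not be positive. The exceptional parameters then lie in a countable union of zero sets of nonzero polynomials.

In this subsection we identify functions with their Poisson transforms.

#### Reachability

Take $\kappa=0$, all $c_i=1$, and distinct $\gamma_i$. Then

$$L=\sum_i\partial_i-\sum_i\gamma_i\alpha_i\partial_i.$$

On each $\mathcal H_k$ these two terms are separate words, because the first lowers the degree and the second preserves it. Their iterated commutators give $\sum_i\gamma_i^r\partial_i$ for all $r\ge0$. By the Vandermonde determinant, each $\partial_i$ is a linear combination of words. So is each $\partial^m$ with $|m|=k$, and these have no common kernel on $\mathcal H_k$.

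#### Observability

Let $v(\alpha)=\sum_r\kappa_r\nu_r\hat\varphi_r(\alpha)$. A function depends on $n_j$ exactly when its transform depends on $\alpha_j$. All these transforms are entire. We can therefore choose $\kappa$ and $u\in\mathbb R^d$ such that the off-diagonal entries of $J^\circ=Dv(u)$, and the entries of $C=D\hat y(u)$, are nonzero exactly on the arrows.

*Step 1: for some $\gamma$, the rows of $C,CJ,CJ^2,\dots$ span $\mathbb R^d$, where $J=J^\circ-\mathrm{diag}(\gamma)$.*

Take $\gamma=g/\epsilon$ with distinct $g_i$. For small $\epsilon$, the matrix $\epsilon J$ has simple real eigenvalues. Its $i$-th eigenvector $z$, normalized by $z_i=1$, is analytic in $\epsilon$ and satisfies

$$\big(g_j-g_i+O(\epsilon)\big)z_j=\epsilon\sum_{k\ne j}J^\circ_{jk}z_k,\qquad j\ne i.$$

By induction, $z_j=O(\epsilon^r)$ whenever the directed distance from $i$ to $j$ is at least $r$.

Choose a readout $l$ that can be reached from $i$. Let $r$ be the least distance from $i$ to a species $j$ with $C_{lj}\ne0$. The same recursion shows that the coefficient of $\epsilon^r$ in $(Cz)_l$ is

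$$\sum_{i=j_0\to\cdots\to j_r}C_{lj_r}\prod_{a=1}^r\frac{J^\circ_{j_aj_{a-1}}}{g_{j_a}-g_i},$$

where the sum runs over shortest paths to these species. A shortest path from $i$ is determined by its set of vertices. The terms are therefore distinct nonzero monomials in the variables $1/(g_j-g_i)$, and their sum is nonzero for generic $g$.

For such $g$ and small $\epsilon$, no eigenvector of $J$ lies in $\ker C$. Thus $\ker C$ contains no nonzero $J$-invariant subspace, which proves Step 1.

*Step 2: for these $\kappa$ and $\gamma$, the network is observable at $c=tu$ for some $t$.*

Let $U_t\subset\mathcal H_1$ be the span of the words applied to $1$, and suppose that it is always proper. Along a sequence $t\to\infty$, these spaces have constant dimension and converge to a proper subspace $U$.

On $\mathcal H_k$, set $T_t=t^{-1}\Pi_{k-1}L$. Then $T_t\to u\cdot\partial$. The space $U_t$ contains $T_t^k\Pi_{k+1}y_l$ and is invariant under $T_t^k\Pi_{k+1}L$. Moreover, $\Pi_{k+1}L$ does not depend on $t$ on $\mathcal H_1$, since basal production sends linear functions to constants. Hence, for all $k\ge0$, the space $U$ contains $(u\cdot\partial)^k\Pi_{k+1}y_l$ and is invariant under $(u\cdot\partial)^k\Pi_{k+1}L$.

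For any entire function $f$, summing over homogeneous parts gives

$$\sum_{k\ge0}\frac1{k!}(u\cdot\partial)^k\Pi_{k+1}f(\alpha)=\nabla f(u)\cdot\alpha.$$

View linear forms as row vectors. The last identity shows that $U$ contains the rows of $C$ and is invariant under right multiplication by $J$. This contradicts Step 1 and proves Theorem 2. ∎

#### Proof of the Corollary

Let $S_X$ be the set of species with a path to $X$. A reaction that changes a species in $S_X$ has a propensity depending only on $S_X$. In particular, unless that propensity is identically zero, the reaction consumes no species outside $S_X$. The species in $S_X$ thus form an autonomous open family satisfying (A1).

Theorems 2 and 1(b) give $d_X=|S_X|$ for almost all parameters. Likewise, $d_Y=|S_Y|$ and $d_{XY}=|S_X\cup S_Y|$. This proves the first two statements. If $X$ depends only on species $i$, then $i\in S_Y$ exactly when $S_X\subset S_Y$, which proves the third. ∎

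### Knockdowns and transfer entropy

For $0\le k\le l$, define

$$N_{lk}f(n)=\mathbf 1_{n_1=l}\,f(k,n_2,\dots,n_d),\qquad b_l(k)=2^{-l}\binom lk.$$

Let $\tilde K_p$ thin all species except the first. It commutes with $N_{lk}$, and (A2) gives

$$\mathbf 1_{x=l}\,K_{1/2}\,\mathbf 1_{x=k}=b_l(k)\,\tilde K_{1/2}N_{lk}.\tag{10}$$

#### Theorem 3(a)

By Eq. (10) and Lemma 3, the relation $\approx$ is preserved by

$$(\tilde K_{1/2}N_{ll})^{j-1}\tilde K_{1/2}N_{lk}=\tilde K_{2^{-j}}N_{lk},\qquad j\ge1.$$

Lemma 1(i) extends this from $p=2^{-j}$ to $p=1$. Thus $N_{lk}$ preserves $\approx$.

Impose a schedule, and fix values $(l,k)$ for each operation. Consider the measure on records obtained by setting $x$ to $k$ if it equals $l$, and discarding the trajectory otherwise. Its finite-dimensional distributions are given by expressions with factors $N_{lk}$ inserted, so it is the same in both networks.

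The law under the protocol is the sum of these measures, each restricted to the records on which the protocol makes the corresponding choices. It too is the same in both networks. Multiplication by the weight in Eq. (7) completes the proof.

#### Theorem 3(b)

Suppose that every $D_g$ vanishes. Given $R_g^-$ and $Y_g^+$, the variable $x_g^+$ then has law $b_l$, where $l=x_g^-$. The same holds when $Y_g^+$ is truncated after finitely many generations. The weight $\Lambda$ along the lineage is a function of these conditioning variables. The statement therefore also holds under almost every imposed schedule with cycles longer than $a_0$.

Call $\rho=\pi O_1\cdots O_r$ a *past* if each $O_i$ is some $P_t$, $K_{1/2}$ or a readout indicator. Call $F=O_1\cdots O_r1$ a *future* if its factors are of the same kinds, with no indicators of $x$.

By Eq. (10), the joint probability of a past event, the split $l\to k$ and a future event is $b_l(k)\,\rho(\tilde K_{1/2}N_{lk}F)$. Consequently,

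$$\rho\big(\tilde K_{1/2}(N_{lk}-N_{ll})F\big)=0.\tag{11}$$

As in Lemma 2, this identity extends to all nonnegative durations.

Let $\mathcal Z\subset\mathcal P$ be the space annihilated by all pasts. It is invariant under $P_t$, $K_{1/2}$ and readout indicators. The argument in part (a) shows that it is also invariant under each $N_{lk}$.

Put $f=(N_{lk}-N_{ll})F$, which is supported on $x=l$. Eq. (11) and repeated application of $\tilde K_{1/2}N_{ll}$ give $\tilde K_{2^{-j}}f\in\mathcal Z$ for all $j\ge1$. Lemma 1(i) then gives $f\in\mathcal Z$. By invariance, $f$ is also annihilated by pasts that contain earlier knockdowns.

Under any imposed schedule, we can therefore delete the last operation of a protocol without changing the joint law of the earlier record and the later values of $y$. Deleting the operations one at a time recovers the passive law of $y$. Since $\Lambda$ does not involve $x$, the joint law with the division times is unchanged as well.

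Conversely, suppose that no protocol has an effect. Let $S$ be an event of $R_g^-$ on which $x_g^-=l$, and let $V$ be an event of $Y_g^+$. Use the protocol that lowers $x$ to $k$ at birth when $S$ occurs and $x_g^+=l$. By (A2), the other species are partitioned independently of $x_g^+$, given the mother's state. The protocol thus changes the probability of $V$ by

$$\frac{b_l(l)}{b_l(k)}\,\mathbb P(S,x_g^+=k,V)-\mathbb P(S,x_g^+=l,V).$$

This vanishes for every $k\le l$. Hence $x_g^+$ has law $b_l$ given both $R_g^-$ and $Y_g^+$, and $D_g=0$. ∎
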